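# Polynomial-time Approximability of Confidence Ellipsoid Maximization and Sparse PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a positive semidefinite quadratic form in $n$ variables under a cardinality constraint $k$. Over 0-1 vectors, this is the *confidence ellipsoid maximization* (CEM) that arises in multiple-arm identification with full-bandit feedback. Over unit vectors, it is *sparse PCA*. The best known approximation ratio for sparse PCA has been $\min\{\sqrt k,n/k\}\le n^{1/3}$, and the known ratio for CEM also grows with the condition number. We first give a polynomial-time $O(n^{2/7+\varepsilon})$-approximation algorithm for both problems. We then show that, under the planted clique conjecture, neither problem can be approximated within $k^{1/2-\varepsilon}$ or $n^{1/4-\varepsilon}$. This determines the optimal exponent whenever $n^{\Omega(1)}\le k\le\sqrt n$, and it holds for ellipsoids generated by actual sequences of pulls. Finally, under the Exponential Time Hypothesis, we rule out the ratio $n^{1/(\log\log n)^{c}}$ for both problems and for the $2\to4$ matrix norm.

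## 1 Introduction

In *best arm identification* for linear bandits, an agent samples arms until its confidence intervals single out a good arm [22]. The intervals come from a confidence ellipsoid. To decide whether to stop, standard algorithms look for the arm along which this ellipsoid is widest.

This search is hard when the arms are all size-$k$ subsets (*super-arms*) of $n$ single-arms and only the total reward is observed. Kuroki et al. [16] named it *confidence ellipsoid maximization* (CEM) and wrote it as a 0-1 quadratic program with a positive definite matrix $W$. Using the densest $k$-subgraph algorithm of [4], they approximated this program within $O(k\,n^{1/4+\varepsilon}\lambda_{\max}(W)/\lambda_{\min}(W))$. The same factor multiplies the leading term of their sample complexity. Later algorithms were designed to avoid CEM [10, 20] (see the survey [15]), but they do not tell us how well it can be solved.

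CEM is closely related to *sparse PCA*, which asks for the $k$-sparse unit vector of largest variance. Chan, Papailiopoulos and Rubinstein [6] approximated sparse PCA within $\min\{\sqrt k,n/k\}\le n^{1/3}$. To our knowledge, this exponent has not been improved.

The known hardness results are much weaker. Sparse PCA is NP-hard to approximate within some constant, and hard within every constant under the Small Set Expansion Hypothesis [6]. Under the Exponential Time Hypothesis (ETH), Barak et al. [2] excluded the ratio $\exp(\log^{1/2-\varepsilon}n)$ for the related $2\to4$ norm. The reductions from planted clique in [3, 5] concern weak spikes and do not give a polynomial ratio. For strong spikes, lower bounds are known against restricted classes of algorithms [9, 19].

**Our Contribution.** We improve both the upper and the lower bounds.

(i) We reduce CEM to sparse PCA with a logarithmic loss (Theorem 1), and we give an $O(n^{2/7+\varepsilon})$-approximation algorithm for sparse PCA (Theorem 2). Neither guarantee involves the condition number.

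(ii) Under the planted clique conjecture, we prove that both problems are hard to approximate within $\min\{k,n/k\}^{1/2-\varepsilon}$ (Theorem 3). To our knowledge, this is the first polynomial hardness factor derived from that conjecture. It is tight for $k\le\sqrt n$.

(iii) Under ETH, we prove almost-polynomial hardness for both problems and for the $2\to4$ norm (Theorem 4).

The following table summarizes (i) and (ii), ignoring factors $n^{\varepsilon}$. For $k>\sqrt n$ our upper and lower bounds do not match.

| Range of $k$ | Ratio in [6] | Our ratio | Our hardness |
|---|---|---|---|
| $k\le n^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ | $k^{1/2}$ |
| $n^{1/2}\le k\le n^{5/7}$ | $\min\{k^{1/2},n/k\}$ | $(nk)^{1/6}$ | $(n/k)^{1/2}$ |
| $k\ge n^{5/7}$ | $n/k$ | $n/k$ | $(n/k)^{1/2}$ |
| worst $k$ | $n^{1/3}$ | $n^{2/7}$ | $n^{1/4}$ |

All proofs are given in Appendix A.

## 2 Preliminaries

**Problem definition.** Let $W=(w_{ij})\in\mathbb R^{n\times n}$ be positive semidefinite. For $S\subseteq[n]$, let $\chi_S$ be its indicator vector and $W_S$ the corresponding principal submatrix. We consider
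$$
\text{QP:}\quad \mathrm{OPT}_k=\max_{|M|=k}\chi_M^\top W\chi_M,
\qquad\qquad
\text{SPCA:}\quad \sigma_k=\max_{|S|=k}\lambda_{\max}(W_S).
$$
After pulls $M_1,\dots,M_t$, the design matrix is $A=\sum_s\chi_{M_s}\chi_{M_s}^\top$. CEM, with its objective squared, is QP for $W=A^{-1}$.

An algorithm has *ratio* $\rho\ge1$ if its solution has at least $1/\rho$ times the optimal value. We describe algorithms in exact arithmetic, with access to eigendecompositions.

Write $w_{ij}=\langle a_i,a_j\rangle$ with $a_1,\dots,a_n\in\mathbb R^n$. Put $a(S)=\sum_{i\in S}a_i$ and $P_i=a_ia_i^\top$. Then
$$
\chi_S^\top W\chi_S=\|a(S)\|^2,\qquad
\lambda_{\max}(W_S)=\Big\|\sum_{i\in S}P_i\Big\|,\qquad
\mathrm{OPT}_k\le k\sigma_k. \tag{1}
$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The $2\to4$ *norm* of the matrix with rows $a_i$ is $\max_{\|v\|=1}(\sum_i\langle a_i,v\rangle^4)^{1/4}$.

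**Technical tools.** The first tool is Nesterov's $2/\pi$ rounding, repeated independently.

**Proposition 1** (Nesterov [18]). *Given at most $n$ vectors $a_i$, a randomized polynomial-time algorithm finds, with probability at least $1-2^{-n}$, signs $s_i\in\{\pm1\}$ for which $\|\sum_is_ia_i\|^2$ is at least half of its maximum over all signs.*

The second is the upper half of the restricted isometry property for bounded orthonormal systems.

**Proposition 2** (Rudelson and Vershynin [21]; see [11, Theorem 12.31]). *Let the rows of $B\in\{\pm1\}^{d\times p}$ be independent copies of a random vector $X$ with $\mathbb E[XX^\top]=I$. There is an absolute constant $C$ such that, if $d\ge Cs\ln^4p$, then with probability at least $1-p^{-\ln^3p}$ we have $\|Bx\|^2\le2d\|x\|^2$ for all $x$ with at most $s$ nonzero entries.*

**Computational hardness.** The *planted clique conjecture* states the following for every constant $\eta\in(0,1/2)$. No randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, the random graph $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\eta}\rceil$ random vertices.

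*ETH*, combined with the sparsification lemma [14], states that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$. We use it with the following PCP theorem.

**Proposition 3** (Dinur [8]). *There are constants $\varepsilon_0,\Delta,C_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas with $m'=O(m\log^{C_0}m)$ clauses in which each variable occurs at most $\Delta$ times. If the input is satisfiable, so is the output. Otherwise, every assignment violates at least $\varepsilon_0m'$ clauses of the output.*

## 3 Confidence Ellipsoid Maximization

In this section, we reduce QP to SPCA. A single sparse eigenvector is not enough, because its mass may lie on far fewer than $k$ coordinates. Algorithm 1 therefore collects disjoint sets from several sparse eigenvectors and then optimizes over their union.

> **Algorithm 1: Quadratic maximization via sparse PCA**
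>
> **Input:** vectors $a_1,\dots,a_n$ and $k\le n/2$.
>
> 1. Set $U\leftarrow\emptyset$.
> 2. While $|U|<k$ and $a_i\ne0$ for some $i\notin U$:
>    - Let $a_i'=0$ for $i\in U$ and $a_i'=a_i$ otherwise. Run the SPCA algorithm on $(a_i')$ to obtain $S$.
>    - Let $v$ be a top unit eigenvector of $\sum_{i\in S}a_i'a_i'^\top$.
>    - Among the nonempty sets $F=\{i\in S: s\langle a_i',v\rangle\ge\tau\}$ with $s\in\{\pm1\}$ and $\tau>0$, choose one maximizing $\|a(F)\|^2/|F|$. Set $U\leftarrow U\cup F$.
> 3. Apply Proposition 1 to $(a_i)_{i\in U}$, and let $g=\sum_{i\in U}s_ia_i$.
> 4. Sort $[n]$ by $\langle a_i,g\rangle$. Return the first $k$ or the last $k$ indices, whichever has the larger objective value.

**Theorem 1.** *Let $k\le n/2$. If the SPCA algorithm has ratio $\rho$ for the parameters $(n,k)$, then Algorithm 1 has ratio $O(\rho\ln(ek))$ for QP, with probability at least $1-2^{-n}$.*

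The case $k>n/2$ reduces to cardinality $n-k$ with a constant loss (see Appendix A.1).

## 4 Main Algorithm

**Probes.** To *probe* a positive semidefinite quadratic form $Q$ means to record a set $S(Q)$ of $k$ indices with the largest values $Q(a_i)$. For every $S$ with $|S|\le k$,
$$
\sum_{i\in S}Q(a_i)\ \le\ \operatorname{tr}\Big(Q\sum_{i\in S(Q)}P_i\Big)\ \le\ \lambda_{\max}(W_{S(Q)})\operatorname{tr}Q. \tag{2}
$$
Thus a probe that fails to find a good set yields an inequality about the unknown optimal set. The algorithm of [6] amounts to probing each $P_i$ and one top eigenvector.

**Proposed algorithm.** We obtain further probes from the fourth moments of the vectors $a_i$. For $y,z\in\mathbb R^n$ and $Z\in\mathbb R^{n\times n}$, define
$$
H(y,z)=\sum_{l=1}^n\langle a_l,y\rangle\langle a_l,z\rangle P_l,
\qquad
\Phi(Z)=\sum_{p,q=1}^nH(e_p,e_q)\,Z\,H(e_p,e_q),
$$
where $e_1,\dots,e_n$ is the standard basis. The matrix $H(y,z)$ is symmetric, so $\Phi$ preserves positive semidefiniteness.

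If $b$ is an optimal direction, then $H(b,b)$ has a large eigenvalue. Since $b$ is a combination of $k$ of the vectors $a_i$, products of the corresponding matrices $H(a_i,a_j)$ must grow quickly. Algorithm 2 probes along all such products of length $L$. If every probe fails, then (2) shows that they grow slowly.

Fourth moments have been used to recover planted sparse vectors in random instances [13]. Enumerating a bounded number of elements of the optimal set follows [4].

> **Algorithm 2: Fourth-moment probing**
>
> **Input:** vectors $a_1,\dots,a_n$ and integers $k,L\ge1$.
>
> 1. Probe $P_1,\dots,P_n$. Probe $vv^\top$, where $v$ is a top unit eigenvector of $\sum_lP_l$.
> 2. Set $\mathcal U_0\leftarrow\{I\}$, and $Z_t\leftarrow\Phi^t(I)$ for $t=0,\dots,L$.
> 3. For $t=1,\dots,L$:
>    - For each $U\in\mathcal U_{t-1}$, let $f(y,z)=\|Z_{L-t}^{1/2}H(y,z)U\|_F^2$. Probe $z\mapsto f(a_i,z)$ for every $i\in[n]$, and probe $y\mapsto\sum_qf(y,e_q)$.
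>    - Set $\mathcal U_t\leftarrow\{H(a_i,a_j)U: i,j\in[n],\ U\in\mathcal U_{t-1}\}$.
> 4. Return the recorded set $S$ with the largest $\lambda_{\max}(W_S)$.

**Theorem 2.** *Algorithm 2 runs in time $n^{2L+O(1)}$. For every positive semidefinite $W$, it approximates SPCA with ratio*
$$
\rho_L=\min\Big\{\sqrt k,\ (2nk)^{1/6}n^{1/(6L)},\ \frac nk\Big\}\ \le\ 2^{1/7}\,n^{2/7+1/(7L)}.
$$

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *For every constant $\varepsilon>0$, QP can be approximated in randomized polynomial time with ratio $O(\min\{\sqrt k\ln(ek),\,n^{2/7+\varepsilon}\})$.*

In the sample complexity bound of [16, Corollary 1], the leading term is proportional to the ratio of the QP subroutine. Corollary 1 therefore improves that bound for every allocation strategy.

## 5 Hardness of Approximation

Both results in this section hold even for algorithms that only estimate the optimal value.

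**Tight hardness from planted clique.** Taking the rows of a signed adjacency matrix as the vectors $a_i$ gives no polynomial gap, because the clique contributes too few vectors. We use entrywise products of *pairs* of rows. This squares the number of planted vectors, while Proposition 2 still controls the instance without a clique. Other product constructions have been applied to planted clique in [23].

**Theorem 3.** *Assume the planted clique conjecture, and fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. No randomized polynomial-time algorithm approximates SPCA or QP within $\min\{k,n/k\}^{1/2-\varepsilon}$ on instances with $k=n^{\gamma+o(1)}$.*

*For $\gamma\le1/2$, this holds for QP even when $W=A^{-1}$, where $A$ is the design matrix of a given sequence of polynomially many size-$k$ super-arms.*

For $\gamma\le1/2$, the optimal exponent of $k$ is therefore exactly $1/2$ for both problems. The choice $\gamma=1/2$ gives hardness $n^{1/4-\varepsilon}$. The theorem concerns CEM for an arbitrary history of pulls. It does not restrict bandit algorithms that use special designs or avoid CEM.

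**Worst-case hardness.** The next result needs no average-case assumption.

**Theorem 4.** *Assume ETH. There is a constant $c>0$ such that no polynomial-time algorithm approximates SPCA, QP, or the $2\to4$ norm of a matrix with $n$ rows within $n^{1/(\log\log n)^c}$.*

The proof uses the encoding of assignments from [1, 7], the product test [12], and its connection with the $2\to4$ norm [2]. We build the consistency constraints into the underlying Hilbert space. A biclique counting argument in the style of Manurangsi [17] then shows that the product test accepts with exponentially small probability.

## 6 Conclusion

We studied the approximability of confidence ellipsoid maximization and sparse PCA. We lowered the worst-case exponent of $n$ from $1/3$ to $2/7$. Under the planted clique conjecture, we showed that this exponent is at least $1/4$ and that the ratio $\sqrt k$ is essentially optimal for $k\le\sqrt n$. We also proved almost-polynomial hardness under ETH. Two questions remain open: the exact exponent in $[1/4,2/7]$, and whether a polynomial ratio is NP-hard.

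## Appendix A: Proofs

### A.1 Proof of Theorem 1

Assume $\mathrm{OPT}_k>0$, and let $M^*$ be optimal. Let $U$ be the set at the end of Step 2, so that $|U|<2k$. Define
$$
\Gamma=\max_{s\in\{\pm1\}^U}\Big\|\sum_{i\in U}s_ia_i\Big\|^2 .
$$

**Lemma 1.** $\Gamma\ge\mathrm{OPT}_k/(8\rho\ln(ek))$.

*Proof.* By convexity, $\Gamma\ge\|a(M^*\cap U)\|^2$. If this is at least $\mathrm{OPT}_k/4$, we are done.

Otherwise, the triangle inequality gives $\|a(M^*\setminus U)\|^2\ge\mathrm{OPT}_k/4$. Some vector outside $U$ is then nonzero, so the loop ended with $|U|\ge k$. The vectors indexed by $M^*\setminus U$ were available in every iteration. Hence every iteration found $S$ and $v$ with
$$
\lambda:=\sum_{i\in S}\langle a_i',v\rangle^2\ge\frac{\mathrm{OPT}_k}{4k\rho}.
$$

Fix an iteration. Choose the sign of $v$ so that the positive inner products $z_1\ge z_2\ge\cdots$ contribute at least $\lambda/2$. Since $\sum_{j\le k}1/j\le\ln(ek)$, some $j$ satisfies $jz_j^2\ge\lambda/(2\ln(ek))$. The set with threshold $z_j$ has $\|a(F)\|^2/|F|\ge jz_j^2$. The chosen set therefore satisfies
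$$
\|a(F)\|^2\ge|F|\cdot\frac{\mathrm{OPT}_k}{8k\rho\ln(ek)}.
$$

The chosen sets partition $U$. Giving each of them an independent random sign shows that $\Gamma\ge\sum_F\|a(F)\|^2$. Since $|U|\ge k$, the lemma follows. ∎

*Proof of Theorem 1.* With the stated probability, $\|g\|^2\ge\Gamma/2$. Put $z_i=\langle a_i,g\rangle/\|g\|$, so that $\sum_{i\in U}|z_i|\ge\|g\|$. Since $|U|<2k$, there are at most $k$ entries of one sign whose absolute values sum to at least $\|g\|/4$. By symmetry, assume that they are positive.

Write the sum of the $k$ largest $z_i$ as $p-q$, where $p\ge\|g\|/4$ comes from the positive entries and $-q$ from the negative ones. If $q>0$, the sum of the $k$ smallest entries is at most $-q$. Since $\max\{p-q,q\}\ge p/2$, the output $M$ has $\|a(M)\|\ge\|g\|/8$. Thus $\|a(M)\|^2\ge\Gamma/128$, and Lemma 1 completes the proof. ∎

For $n/2<k<n$, let $M'$ be a solution with ratio $\rho'$ for cardinality $n-k$, and let $h=a([n])$. Consider two candidates: $[n]\setminus M'$, and the $k$ indices with the largest $\langle a_i,h\rangle$. Let $r$ be the larger of their values $\|a(\cdot)\|$. Then $r\ge\|h\|/2$ and $r\ge\|a(M')\|-\|h\|$. Hence
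$$
\sqrt{\mathrm{OPT}_k}\le\|h\|+\sqrt{\mathrm{OPT}_{n-k}}\le(2+3\sqrt{\rho'})\,r .
$$

### A.2 Proof of Theorem 2

The running time follows from $|\mathcal U_t|\le n^{2t}$. Assume $W\ne0$. Let $\mu$ be the value of the output, let $S^*$ be an optimal set, and write $\sigma=\sigma_k$. By (2), every probed form $Q$ satisfies
$$
\sum_{i\in S}Q(a_i)\le\mu\operatorname{tr}Q\qquad\text{whenever }|S|\le k. \tag{3}
$$
We first record the consequences of Step 1. The two bounds on $\sigma$ in the next lemma are those of [6].

**Lemma 2.** *We have $\sigma\le\mu\sqrt k$ and $\sigma\le\mu n/k$. As an operator on matrices with the Frobenius norm, $\Phi$ satisfies*
$$
\|\Phi\|\le\mu^4\,\frac nk\Big(1+\frac n{k^2}\Big).
$$

*Proof.* The $k$ largest terms of $\sum_l\langle a_l,v\rangle^2$ make up at least a $k/n$ fraction of the sum. So (3) for $Q=vv^\top$ gives
$$
\sum_lP_l\preceq\frac{\mu n}{k}I, \tag{4}
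$$
and in particular $\sigma\le\mu n/k$.

For $Q=P_l$, inequality (3) reads $\sum_{m\in S}w_{lm}^2\le\mu w_{ll}$. Taking $S=\{l\}$ gives $w_{ll}\le\mu$. Therefore
$$
\sum_{m\in S}w_{lm}^2\le\mu^2\qquad\text{whenever }|S|\le k. \tag{5}
$$
It follows that $\sigma^2\le\|W_{S^*}\|_F^2\le k\mu^2$.

Let $S_l=S(P_l)$. By (5), we have $w_{lm}^2\le\mu^2$ for $m\in S_l$ and $w_{lm}^2\le\mu^2/k$ for $m\notin S_l$. Since $S_l$ is a recorded set, $\sum_{m\in S_l}P_m\preceq\mu I$. Together with (4), this gives
$$
\sum_mw_{lm}^2P_m\preceq\mu^3\Big(1+\frac n{k^2}\Big)I. \tag{6}
$$

Expanding the definition of $\Phi$ gives $\Phi(Z)=\sum_{l,m}w_{lm}^2P_lZP_m$. Thus $\Phi$ is represented by the positive semidefinite matrix $\sum_lP_l\otimes(\sum_mw_{lm}^2P_m)$. Applying (6) and then (4) bounds its norm as claimed. ∎

For $J=(i_1,j_1,\dots,i_t,j_t)\in(S^*)^{2t}$, let $U_J=H(a_{i_t},a_{j_t})\cdots H(a_{i_1},a_{j_1})\in\mathcal U_t$. The empty product is $I$. Define
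$$
E_t=\sum_{J\in(S^*)^{2t}}\operatorname{tr}\big(U_J^\top Z_{L-t}U_J\big),\qquad t=0,\dots,L.
$$

**Lemma 3.** $E_L\le n\,(\mu^2\|\Phi\|)^L$.

*Proof.* Fix $t\ge1$ and $U\in\mathcal U_{t-1}$, and let $f$ be as in Step 3. Apply (3) first to each form $z\mapsto f(a_i,z)$, and then to $y\mapsto\sum_qf(y,e_q)$. This gives
$$
\sum_{i,j\in S^*}f(a_i,a_j)
\le\mu\sum_{i\in S^*}\sum_qf(a_i,e_q)
\le\mu^2\sum_{p,q}f(e_p,e_q)
=\mu^2\operatorname{tr}\big(U^\top Z_{L-t+1}U\big).
$$
Summing over $U=U_J$ with $J\in(S^*)^{2t-2}$ yields $E_t\le\mu^2E_{t-1}$. Finally,
$$
E_0=\operatorname{tr}\Phi^L(I)\le\|I\|_F^2\,\|\Phi\|^L=n\|\Phi\|^L. \qquad∎
$$

**Lemma 4.** $E_L\ge(\sigma^3/k)^{2L}$.

*Proof.* Let $x\in\mathbb R^{S^*}$ be a top unit eigenvector of $W_{S^*}$, and put $b=\sum_{i\in S^*}x_ia_i$. Then $\|b\|^2=\sigma$, and $\langle a_l,b\rangle=\sigma x_l$ for $l\in S^*$. Hence
$$
b^\top H(b,b)\,b=\sum_{l=1}^n\langle a_l,b\rangle^4\ge\sigma^4\sum_{l\in S^*}x_l^4\ge\frac{\sigma^4}{k},
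$$
so $\|H(b,b)\|\ge\sigma^3/k$.

By bilinearity, $H(b,b)^L=\sum_Jx_JU_J$. Here $J$ ranges over $(S^*)^{2L}$, and $x_J=\prod_tx_{i_t}x_{j_t}$ satisfies $\sum_Jx_J^2=1$. Since $Z_0=I$ and $H(b,b)$ is symmetric, the Cauchy–Schwarz inequality gives
$$
E_L=\sum_J\|U_J\|_F^2\ge\|H(b,b)^L\|_F^2\ge(\sigma^3/k)^{2L}. \qquad∎
$$

*Proof of Theorem 2.* Lemmas 2, 3 and 4 give
$$
(\sigma/\mu)^6\le n^{1/L}\,nk\,\Big(1+\frac n{k^2}\Big).
$$
For $k\ge\sqrt n$, this is the second bound in $\rho_L$. For $k<\sqrt n$, that bound follows from $\sigma/\mu\le\sqrt k\le(nk)^{1/6}$. The other two bounds are in Lemma 2. Finally, $\rho_L^7\le(2nk\,n^{1/L})(n/k)=2n^{2+1/L}$. ∎

### A.3 Proof of Theorem 3

Let $\eta=\varepsilon/6$, and first suppose $\gamma\le1/2$. Given a graph on $N$ vertices, fix two disjoint sets of $d=\lfloor N/2\rfloor$ vertices, called left and right. Let $G_{ic}=1$ if left vertex $i$ and right vertex $c$ are adjacent, and $G_{ic}=-1$ otherwise.

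Set $k=d+1$ and $n=\lceil k^{1/\gamma}\rceil\ge k^2$. Let $B\in\mathbb R^{d\times n}$ have the following columns, which we identify with single-arms:

- the vectors $b_{ij}=(G_{ic}G_{jc})_{c\in[d]}$ for $1\le i<j\le d$;
- the vectors $e_c$ and $-e_c$ for $c\in[d]$;
- zero vectors in the remaining positions, of which there are at least $2k$ for large $d$.

**Lemma 5.** *For $W=B^\top B$, the following hold with probability $1-o(1)$. Without a planted clique, $\sigma_k=O(d\log^4d)$. With a planted clique, $\mathrm{OPT}_k=\Omega(d^{5/2-5\eta})$.*

*Proof.* Without a clique, the vectors $(G_{ic}G_{jc})_{i<j}$ for $c\in[d]$ are independent and identically distributed, with second moment matrix $I$. By Proposition 2, there is $s=\Omega(d/\log^4d)$ such that any $s$ of the columns $b_{ij}$ satisfy $\|\sum b_{ij}b_{ij}^\top\|\le2d$. The columns $\pm e_c$ contribute at most $2I$ in total. Splitting a set into groups of at most $s$ columns gives $\sigma_k\le2d\lceil k/s\rceil+2$.

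With a clique, each side contains at least $h=\lfloor N^{1/2-\eta}/3\rfloor$ clique vertices with probability $1-o(1)$. Choose $h$ of them on each side. The $\binom h2\le k$ corresponding columns $b_{ij}$ all equal $1$ on $h$ common coordinates. Completing them with zero columns gives a size-$k$ set of value at least $\binom h2^2h$. ∎

The next lemma realizes this instance as a confidence ellipsoid.

**Lemma 6.** *One can construct in polynomial time a sequence of size-$k$ super-arms whose design matrix $A$ is invertible and satisfies*
$$
\|B\chi_M\|^2\le\chi_M^\top A^{-1}\chi_M\le\|B\chi_M\|^2+1\qquad\text{whenever }|M|=k.
$$

*Proof.* Fix a set $O$ of $k+1$ zero arms. To *pad* a set means to add arms of $O$ until it has size $k$. Consider the following $n$ super-arms:

1. $O\setminus\{o\}$, for each $o\in O$;
2. the padded set $\{o\}$ for each zero arm $o\notin O$, and the padded set $\{e_c\}$, denoted $M_c$, for each $c$;
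3. the padded set $\{e_c,-e_c\}$, for each $c$;
4. the set $\{b_{ij}\}\cup\{-b_{ij}(c)e_c:c\in[d]\}$, for each $i<j$.

For $o\in O$, we have
$$
\chi_{\{o\}}=\frac1k\sum_{o'\in O}\chi_{O\setminus\{o'\}}-\chi_{O\setminus\{o\}},
$$
a combination whose coefficients have $\ell_1$-norm at most $3$. Each super-arm in groups 2–4 consists of one new arm and $k-1$ arms from earlier groups. Solving group by group, every standard basis vector is a combination of the listed indicators with $\ell_1$-norm at most $3k^3$.

The listed indicators are therefore the columns of an invertible matrix $X$, and $y=X^{-1}\chi_M$ satisfies $\|y\|_1\le3k^4$ whenever $|M|=k$.

Pull each $M_c$ once and every other listed super-arm $9k^8$ times. Then $A=X\operatorname{Diag}(T)X^\top$, where $T$ lists these counts. Hence
$$
\chi_M^\top A^{-1}\chi_M=\sum_Ry_R^2/T_R,
$$
where $R$ ranges over the listed super-arms. The matrix $B$ maps $\chi_{M_c}$ to $e_c$ and every other listed indicator to $0$. So the terms $R=M_c$ sum to $\|B\chi_M\|^2$, and the remaining terms sum to at most $1$. ∎

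*Proof of Theorem 3.* By Lemma 5 and (1), each of $\mathrm{OPT}_k$ and $\sigma_k$ differs between the two cases by a factor $\Omega(k^{1/2-5\eta}/\log^4k)$. For large $k$, this exceeds $k^{1/2-\varepsilon}$. An approximation algorithm, repeated to reduce its failure probability, would therefore detect the planted clique. Lemma 6 preserves the gap for $W=A^{-1}$.

For $\gamma>1/2$, start from the instance with parameters $(k_0^2,k_0)$, where $k_0=d+1$. Repeat every column $r=\lceil k_0^{(2\gamma-1)/(1-\gamma)}\rceil$ times, and set $n=rk_0^2$ and $k=rk_0$. Then $k=n^{\gamma+o(1)}$ and $n/k=k_0$.

For each $v$, the sum of the $k$ largest values $\langle a_i,v\rangle^2$ is $r$ times the sum of the $k_0$ largest in the original instance. So the SPCA optimum is multiplied by $r$. Taking all copies of the planted solution multiplies its QP value by $r^2$. By (1), both gaps remain $\Omega(k_0^{1/2-5\eta}/\log^4k_0)$. ∎

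### A.4 Proof of Theorem 4

We reduce satisfiability to approximating $\Theta=\max_{\|v\|=1}\sum_l\langle a_l,v\rangle^4$, the fourth power of the $2\to4$ norm.

**Labels and conflicts.** Apply Proposition 3 to a formula with $m$ clauses. By taking disjoint copies, we may assume $m'\ge m$. Let $V$ consist of the clauses and variables of the resulting formula, so that $m\le N:=|V|\le4m'$.

Let $\Sigma=\{0,1\}^3$. A label in $\Sigma$ for a clause lists values for its variables. A label for a variable gives its value in the first bit. A labeled clause *conflicts* with a labeled variable occurring in it if the clause label falsifies the clause or disagrees with the variable label. Put $\beta=\varepsilon_0/(4\Delta+4)$.

**Lemma 7.** *Suppose that the formula is unsatisfiable. If $X,Y\subseteq V\times\Sigma$ each involve more than $(1-\beta)N$ elements of $V$, then some element of $X$ conflicts with some element of $Y$.*

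*Proof.* Suppose not. Assign each variable a value given to it by $Y$, or an arbitrary value if there is none. A clause is satisfied if it appears in $X$ and all its variables appear in $Y$. So fewer than $(1+\Delta)\beta N\le\varepsilon_0m'$ clauses are violated, a contradiction. ∎

**The Hilbert space.** Let $\mathcal E\subseteq\mathbb R^{V\times\Sigma}$ be the subspace of vectors $\psi$ whose row sums $\sum_{s\in\Sigma}\psi(i,s)$ do not depend on $i$. It contains the unit vector $u=(8N)^{-1/2}\mathbf 1$.

Let $D=\lceil m/\log^2m\rceil$, and extend $u$ to an orthonormal basis of $\mathcal E$. Let $\mathcal T\subseteq\mathcal E^{\otimes D}$ be spanned by the product basis vectors with at least $D/16$ factors equal to $u$. Let $\Pi$ be the orthogonal projection onto $\mathcal T\otimes\mathcal T\otimes\mathcal E^{\otimes2D}$.

Let $\mathcal S$ be the space of symmetric tensors in $\mathcal E^{\otimes4D}$ that vanish on every tuple containing a conflicting pair. We equip $\mathcal S$ with the Hilbert norm
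$$
\|\phi\|_*^2=\|\phi\|^2+\zeta^{-1}\|(I-\Pi)\phi\|^2,\qquad \zeta=2^{-\lfloor D/64\rfloor}.
$$

To *sample* from a unit tensor means to draw a tuple of elements of $V\times\Sigma$ with probability equal to the squared entry.

**Lemma 8.** *Let $\xi\in\mathcal T\otimes\mathcal E^{\otimes j}$ be a unit tensor, where $j\ge0$, and let $Q\subseteq V$ have size at most $(1-\beta)N$. A sample from $\xi$ has all its entries in $Q\times\Sigma$ with probability at most $e^{-\beta D/16}$.*

*Proof.* Let $R$ be the coordinate projection onto $Q\times\Sigma$. Suppose $\psi\in\mathcal E$ has common row sum $r$. Each row then has squared norm at least $r^2/8$, while $\langle\psi,u\rangle^2=Nr^2/8$. Hence
$$
\|R\psi\|^2\le\|\psi\|^2-\beta\langle\psi,u\rangle^2.
$$
That is, $0\preceq R\preceq I-\beta uu^\top$ as quadratic forms on $\mathcal E$. Consequently $R^{\otimes D}\preceq(I-\beta uu^\top)^{\otimes D}$ as forms on $\mathcal E^{\otimes D}$. On $\mathcal T$, the latter form is at most $(1-\beta)^{D/16}I$. The probability in question is at most $\langle\xi,(R^{\otimes D}\otimes I)\xi\rangle$, and the claim follows. ∎

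For $J\subseteq[4D]$, let $\phi_J$ be the matrix obtained from $\phi$ by using the positions in $J$ as the row index. Define
$$
F(\phi)=\mathbb E_J\operatorname{tr}\big((\phi_J\phi_J^\top)^2\big),
\qquad
F^*=\max_{\phi\in\mathcal S,\ \|\phi\|_*\le1}F(\phi),
$$
where $J$ is a uniformly random subset.

**Lemma 9.** *If the formula is satisfiable, then $F^*\ge1/9$. Otherwise, $F^*\le e^{-\Omega(D^2/N)}$.*

*Proof.* **Case (i): satisfiable.** Let $\tau:V\to\Sigma$ be a labeling without conflicts. Put $\psi=N^{-1/2}\sum_ie_{(i,\tau(i))}$ and $\phi=\psi^{\otimes4D}$. Then $\phi\in\mathcal S$ and $F(\phi)=1$.

Since $\langle\psi,u\rangle^2=1/8$, the quantity $\|(I-\Pi)\phi\|^2$ is the probability that at least one of two independent $\mathrm{Bin}(D,1/8)$ variables is below $D/16$. By the Chernoff bound, it is at most $2e^{-D/64}\le2\zeta$. Thus $\|\phi\|_*^2\le3$ and $F^*\ge1/9$.

**Case (ii): unsatisfiable.** Let $\|\phi\|_*\le1$, and fix $J$ with $D\le|J|\le3D$. Since $\phi$ is symmetric, we may assume that $J$ contains the first $D$ positions and none of the next $D$.

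Take unit tensors $\xi_1$ on $J$ and $\xi_2$ on its complement. We have $\Pi(\xi_1\otimes\xi_2)=\kappa\,\xi_1'\otimes\xi_2'$, where $0\le\kappa\le1$ and $\xi_1',\xi_2'$ are unit tensors to which Lemma 8 applies.

Let $p$ be the probability that independent samples from $\xi_1'$ and $\xi_2'$ have no conflict between them. The tensor $\phi$ vanishes on all tuples with a conflict, and $\|(I-\Pi)\phi\|\le\sqrt\zeta$. The Cauchy–Schwarz inequality therefore gives
$$
|\langle\phi,\xi_1\otimes\xi_2\rangle|\le\sqrt\zeta+\sqrt p. \tag{7}
$$

To bound $p$, draw $t=\lceil48N/(\beta D)\rceil$ independent samples from each of $\xi_1'$ and $\xi_2'$. Applying Jensen's inequality once on each side shows that all $t^2$ pairs are free of conflicts with probability at least $p^{t^2}$.

By Lemma 7, on this event all the samples on one side lie in $Q\times\Sigma$ for some $Q$ with $|Q|\le(1-\beta)N$. Lemma 8 and a union bound over the side and $Q$ give
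$$
p^{t^2}\le2\cdot2^Ne^{-\beta Dt/16}\le e^{-N}.
$$
Hence $p\le e^{-N/t^2}=e^{-\Omega(D^2/N)}$.

By (7), $\|\phi_J\|^2\le2\zeta+2e^{-N/t^2}$. For every $J$, we have $\operatorname{tr}((\phi_J\phi_J^\top)^2)\le\|\phi_J\|^2\le1$. A random $J$ violates $D\le|J|\le3D$ with probability at most $2e^{-D/2}$. Therefore
$$
F(\phi)\le2\zeta+2e^{-N/t^2}+2e^{-D/2}.
$$
Since $D\le N$ and $D^2/N\to\infty$, the claim follows. ∎

**The vectors.** Let $g\in\mathbb C^{V\times\Sigma}$ have 4-wise independent coordinates. Each coordinate equals $0$ with probability $1/2$, and equals each of $\pm1\pm\mathrm i$ with probability $1/8$. Polynomials of degree at most three over a field of characteristic two give such a distribution on a uniform sample space of size $O(N^4)$.

These coordinates satisfy $\mathbb E[g_ag_b\bar g_c\bar g_d]=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Take independent copies $g^1,\dots,g^{4D}$, and apply this identity at each position. For real $\phi$, this gives
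$$
\mathbb E\,\big|\langle g^1\otimes\dots\otimes g^{4D},\phi\rangle\big|^4
=\sum_{J\subseteq[4D]}\operatorname{tr}\big((\phi_J\phi_J^\top)^2\big)=2^{4D}F(\phi).
$$

For each point of the product sample space, take the real and imaginary parts of this linear functional of $\phi$. Let $a_1,\dots,a_{n_0}$ represent all these functionals in the Hilbert space $(\mathcal S,\|\cdot\|_*)$. Append $n_0$ zero vectors, and let $n=2n_0$.

Then $\log n$ is of order $D\log N$. The space $\mathcal S$, the projection $\Pi$ and the functionals are all rational, so the Gram matrix can be computed in time polynomial in $n$.

For complex $z$, we have $\tfrac12|z|^4\le(\operatorname{Re}z)^4+(\operatorname{Im}z)^4\le|z|^4$. So $\Theta$ is within a factor $2$ of a known multiple of $F^*$. By Lemma 9, its values in the two cases differ by a factor $e^{\Omega(D^2/N)}$.

**Lemma 10.** *With maxima taken over $1\le k\le n/2$,*
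$$
\max_k\frac{\mathrm{OPT}_k^2}{k^3}\ \le\ \max_k\frac{\sigma_k^2}{k}\ \le\ \Theta\ \le\ 2\ln(en)\max_k\frac{\mathrm{OPT}_k^2}{k^3}.
$$

*Proof.* The first inequality follows from (1), and the second from the Cauchy–Schwarz inequality.

For the third, take a maximizer $v$ of $\Theta$. Choose its sign so that the positive inner products $z_1\ge z_2\ge\cdots$ contribute at least $\Theta/2$. There are at most $n/2$ of them, and $kz_k\le\sqrt{\mathrm{OPT}_k}$. Thus $z_k^4\le k^{-1}\cdot\mathrm{OPT}_k^2/k^3$. Summing over $k$ proves the claim. ∎

*Proof of Theorem 4.* By our choice of $D$, $\log n$ is of order $m/\log m$. Hence time polynomial in $n$ is $2^{o(m)}$. The gap in $\Theta$ is
$$
e^{\Omega(D^2/N)}=\exp\big(\Omega(m/\log^{C_0+4}m)\big)=n^{\Omega(1/(\log\log n)^{C_0+3})}.
$$
A ratio $\rho$ for the $2\to4$ norm gives ratio $\rho^4$ for $\Theta$. By Lemma 10, a ratio $\rho$ for SPCA or QP gives ratio $2\rho^2\ln(en)$ for $\Theta$. With $\rho=n^{1/(\log\log n)^{C_0+4}}$ and $m$ large, both are smaller than the gap. Such an algorithm would decide satisfiability in time $2^{o(m)}$, contradicting ETH. ∎
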